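# Nearly abstract representations at all low-loss stationary points of two-layer ReLU networks trained on many whitened stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

Brains and trained networks often encode each task variable along a direction that does not depend on the other variables. In two-layer ReLU networks, this abstract geometry is known to hold at global minima of the loss when all combinations of binary latent variables occur equally often. Training, however, only guarantees stationary points. Here we show that stationarity and low loss suffice. Consider a two-layer ReLU network of any width, with hidden biases and weight decay, trained with the squared loss on $P$ whitened inputs. The targets are arbitrary centered latent variables of full rank, with largest statistical leverage $\tau$. At every stationary point whose loss is below an explicit level, a linear function of the latent variables explains all but a fraction $4\tau$ of the variance of hidden activity. For small $\tau$, every such point is also within a factor $1+O(\tau)$ of the global minimum, and all of them have nearly the same centered kernel. For $d$ binary variables with equally frequent combinations, $\tau=d/P$ and the parallelism score is $1-O(d^2/P)$. With high probability, gradient flow from a Gaussian initialization falls below this loss level when the width is large and the weight decay is small. The order of the optimality gap is attained by local minima with mixed selectivity. We also extend the abstraction bounds to a class of correlated inputs, as the training error vanishes, and to the logistic loss without weight decay, when each binary condition has many exemplars.

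## I. Introduction

Neural populations in several brain areas represent task variables in an abstract format: changing one variable displaces the population activity in roughly the same direction, whatever the values of the others [1, 2]. This geometry allows a readout learned in some conditions to transfer to new ones. It also appears in artificial networks trained to report several properties of each stimulus [3, 4].

Wang, Johnston and Fusi [5] gave a mathematical account of this observation. They studied a network with one hidden layer that must output $d$ binary latent variables, with all $2^d$ combinations equally represented. For whitened or target-aligned inputs, they proved that every global minimum of the regularized loss is abstract.

Two gaps separate this result from an explanation of why abstraction is learned. First, the loss is not convex in the weights, so training need not find a global minimum. Second, the solution depends on the symmetry of the task, whereas real latent variables are correlated, unbalanced or continuous, and most of their combinations are never seen. Later work solves the learning dynamics in linear networks, and treats infinitely wide nonlinear networks by assuming Gaussian preactivations [6]. To our knowledge, no previous result controls abstraction at all the low-loss solutions of a finite nonlinear network.

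Here we address both gaps for ReLU networks with whitened inputs, using the architecture and loss of [5]. We prove that every stationary point below an explicit loss level is close to one abstract geometry. The error is controlled by the largest leverage of a stimulus, which is small when no single stimulus dominates any latent direction. The bounds do not depend on the width, and they cover saddle points as well as local minima. The key observation is that the usual balance between input and output weights makes a certain nonnegative matrix symmetric. When neurons have biases, this symmetry limits the total rectification over all $P$ stimuli to the size of a single response.

Section II develops this framework. Section III gives the main theorem, applies it to gradient flow, and shows that its optimality bound has the right order. Section IV examines other input geometries, and Section V treats training without weight decay. Proofs not given in the main text are in the Supplementary Information (SI).

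## II. The analytical framework

### A. Data and network model

There are $P$ stimuli $x_i\in\mathbb R^{d_X}$. Their latent variables $y_i\in\mathbb R^d$ are the targets, and form the columns of $Y$. We assume throughout that $Y\mathbf 1=0$ and that $\Sigma=YY^T$ is invertible. The *factorial task* is the case studied in [5], where each $y\in\{\pm1\}^d$ labels $n$ stimuli and $P=n2^d$.

Let $X$ have columns $(x_i,1)$, so that the last column of the input weights $W$ holds the biases. A network with $M$ hidden neurons has preactivations $H=WX\in\mathbb R^{M\times P}$ and outputs $F=A\phi(H)$, where $\phi(z)=[z]_+$. Its loss is

$$E(W,A)=\|Y-F\|^2+\lambda\|W\|^2+\lambda\|A\|^2,\qquad\lambda>0.\tag{1}$$

We call the first term the training error. Unequal penalties on the two layers reduce to Eq. (1) by rescaling.

Unmarked norms are Euclidean or Frobenius norms, and $\|\cdot\|_*$ is the nuclear norm. The symbols $\ge$ and $\odot$ act entrywise. A subscript $c$ means that the mean over stimuli has been subtracted from each row. The letters $C$ and $c$ otherwise denote positive absolute constants.

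The input kernel is $K=X^TX$. Our framework requires the following condition.

**(M)** $K$ is invertible, and all off-diagonal entries of $Q=K^{-1}$ are strictly negative.

Under (M), $Q$ is an irreducible M-matrix, so all entries of $K$ are positive. Let $\kappa$ and $\bar\kappa$ be the smallest and largest entries, and set

$$\Gamma=\frac2\kappa+\frac{\bar\kappa}{\kappa^2},\qquad \|D\|_Q^2=\operatorname{tr}(DQD^T).$$

If $\Lambda$ is the largest eigenvalue of the centered input Gram matrix, then $\|D_c\|^2\le\Lambda\|D\|_Q^2$.

*Whitened* inputs have $x_i\cdot x_k=\delta_{ik}$. They satisfy (M), with

$$K=I+\mathbf 1\mathbf 1^T,\qquad Q=I-\frac{\mathbf 1\mathbf 1^T}{P+1},\qquad YQ=Y,\qquad\Gamma=4,\qquad\Lambda=1.$$

Two properties of the targets enter our results:

$$\tau=\max_i\,y_i^T\Sigma^{-1}y_i,\qquad E_0=\min_{\|u\|=1}\sum_i[u\cdot y_i]_+^2.\tag{2}$$

The leverage $\tau$ is the largest diagonal entry of the projector onto the row space of $Y$. Every vector $v$ in that space therefore obeys $\|v\|_\infty^2\le\tau\|v\|^2$.

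The level $E_0$ is the least error incurred by outputs confined to a half-space through the origin. It satisfies $0<E_0\le\sigma_Y^2/2$, where $\sigma_Y$ is the smallest singular value of $Y$. For the factorial task, $\tau=d/P$ and $E_0=P/2$.

### B. Measures of abstraction

Let $Z=\phi(H)_c$ be the centered hidden activity. Each latent variable has a fixed coding direction when $Z$ is linear in $Y$. For general targets, we therefore measure the fraction of variance that is not linear in the latent variables,

$$\mathrm{NL}=\min_B\frac{\|Z-BY\|^2}{\|Z\|^2}.$$

This is at most the squared sine of the angle between $Z$ and any nonzero $BY$. Hence

$$\mathrm{NL}\le\frac{\|Z-BY\|^2}{\|BY\|^2}.\tag{3}$$

For the factorial task with $d\ge2$, we also use the parallelism score $PS$ [1, 5]. A coding vector for variable $k$ is the difference in mean activity between the conditions $y_k=+1$ and $y_k=-1$, with all other variables fixed. $PS$ is the cosine between two coding vectors of the same variable, averaged over variables and over distinct pairs. A cosine involving a zero vector is set to $0$.

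### C. The stationarity condition

We call a network *stationary* if

$$A=R\,\phi(H)^T,\qquad W=(G\odot A^TR)X^T,\tag{4}$$

where $R=(Y-F)/\lambda$, and $G\in[0,1]^{M\times P}$ equals $1$ where $H>0$ and $0$ where $H<0$. By the chain rule, every Clarke critical point of $E$ is stationary. In particular, so is every local minimum.

The three lemmas of this section assume (M) and Eq. (4). They hold for an arbitrary matrix $R$. A neuron whose preactivations all vanish has zero weights, by Eq. (4), and we delete such neurons.

**Lemma 1.** *Let $N=HQ-A^TR$. Then*

$$H\ge0,\qquad N\ge0,\qquad N\odot H=0,\qquad\|W\|=\|H\|_Q.$$

*Proof.* Eq. (4) gives $HQ=G\odot A^TR$ and $W=HQX^T$. The second identity yields the last claim.

Let $h,g,r$ be corresponding rows of $H$, $G$ and $A^TR$, and write $h=h_+-h_-$. Since $Qh=g\odot r$ vanishes where $h<0$,

$$0=h_-^TQh_+-h_-^TQh_-\le-h_-^TQh_-.$$

Thus $h_-=0$. Where $h_i>0$ we have $g_i=1$, so the entry of $N$ vanishes. Where $h_i=0$, condition (M) gives $g_ir_i=(Qh)_i<0$. Then $r_i<0$, and the entry $(g_i-1)r_i$ of $N$ is nonnegative. ∎

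Nonnegativity of the preactivations at global minima was observed in [5]. The matrix $N$ measures the force with which the nonlinearity holds neurons at zero. When $N=0$, Eq. (4) reduces to the stationarity condition of a linear network.

### D. A symmetry limits the total rectification

Call a network *two-sided* if $Ap=0$ for some nonzero $p\ge0$. If it is not, Gordan's alternative gives a unit vector $u$ with $A^Tu<0$. Then $u\cdot F_i\le0$ for every output $F_i$, and the training error is at least $E_0$. Therefore

$$\|Y-F\|^2<E_0\quad\Longrightarrow\quad\text{the network is two-sided}.\tag{5}$$

In the factorial task, it also suffices that all outputs have the correct signs.

**Lemma 2.** *If the network is two-sided, there is a probability vector $\beta\in\mathbb R^P$ such that*

$$\kappa\,N\mathbf 1\le H\beta.\tag{6}$$

*Proof.* Since $A=RH^T$,

$$NH^T=HQH^T-A^TA.\tag{7}$$

The right side is symmetric, so $NH^T=HN^T$.

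Take a nonzero $p\ge0$ with $Ap=0$, and put $\beta=N^Tp\ge0$. The definition of $N$ gives $\beta=QH^Tp$. This is nonzero, because the rows of $H$ are nonnegative and nonzero. Rescale $p$ so that $\mathbf 1^T\beta=1$. Then $K\beta\ge\kappa\mathbf 1$, and

$$\kappa N\mathbf 1\le NK\beta=NH^Tp=HN^Tp=H\beta.\qquad∎$$

The left side of Eq. (6) is a sum over $P$ stimuli, while the right side is an average. This gain of a factor $P$ drives all our bounds. The next lemma converts it into a bound on activity.

**Lemma 3.** *Suppose that the network is two-sided, and that $H=L+D$ with $\|D\|_Q^2\le\Delta^2:=\langle N,D\rangle$. Let $m^2=\sum_j\max_iL_{ji}^2$. Then*

$$\Delta^2\le\Gamma m^2,\qquad\kappa\|N\mathbf 1\|\le m+\sqrt{\bar\kappa}\,\Delta.$$

*Proof.* We have $\|L\beta\|\le m$ and $\|D\beta\|\le\|D\|_Q(\beta^TK\beta)^{1/2}\le\sqrt{\bar\kappa}\,\Delta$. Lemma 2 then gives the second bound. Since $\langle N,H\rangle=0$ and $N\ge0$,

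$$\Delta^2=-\langle N,L\rangle\le m\|N\mathbf 1\|\le\frac{m^2}\kappa+\frac{\bar\kappa m^2}{2\kappa^2}+\frac{\Delta^2}2.\qquad∎$$

## III. Whitened inputs make low-loss stationary points nearly abstract

### A. Arbitrary latent variables

Our main result is the following.

**Theorem 1.** *Let the inputs be whitened, and let the width $M$ and weight decay $\lambda>0$ be arbitrary. Consider any stationary point.*

*(a) If $\|Y-F\|^2<E_0$, or more generally if the network is two-sided, then*

$$\mathrm{NL}\le4\tau.\tag{8}$$

*(b) If $E<E_0$, then*

$$(1-120\tau)\,E\le E_{\min},\tag{9}$$

*where $E_{\min}$ is the infimum of the loss over networks of all widths.*

*(c) If $E<E_0$ and $\tau\le1/240$, then*

$$\big\|Z^TZ-[(Y^TY)^{1/2}-\lambda I]_+\big\|_*\le50\sqrt\tau\,\operatorname{tr}(Y^TY)^{1/2},\tag{10}$$

*where $[\cdot]_+$ acts on eigenvalues.*

The proof (SI §1) compares $H$ with the activity that a linear network would choose for the same readout $A$. Lemma 3 shows that the difference is small, which gives (a). Eq. (7) then forces $A$ to be close to an optimal linear readout, which gives (b) and (c).

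The theorem assumes no independence or symmetry among the latent variables, and its constants do not depend on their covariance. Leverage is unchanged by any invertible linear mixing of the variables. It is at most $1/n$ whenever each target value occurs at least $n$ times.

Repetition is not needed either. If $\|y_i\|^2\le Cd$ and $\Sigma\succeq cPI$, then $\tau=O(d/P)$. These conditions hold with high probability, after centering, for $P\ge Cd$ uniformly random corners of the cube. Thus $O(d/\varepsilon)$ random conditions suffice for $\mathrm{NL}\le\varepsilon$, in place of all $2^d$.

### B. The factorial task

**Corollary 1.** *For the factorial task with whitened inputs and $d\ge2$, every stationary point with $E<P/2$ satisfies*

$$PS\ge1-\frac{Cd^2}{n2^d}.\tag{11}$$

The proof is in SI §2. The error vanishes when either the number of exemplars or the number of variables grows. The reference kernel in Eq. (10) becomes $(P^{-1/2}-\lambda/P)Y^TY$. To leading order in $P$, this is the centered kernel of the global minimum found in [5].

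The level $P/2$ cannot be raised in general in Theorem 1(b). For $d=1$, take the best network with one neuron and pad it with zero neurons. It is stationary, and its loss tends to $P/2$ as $\lambda\to0$, whereas $E_{\min}\to0$.

The biases are also needed. Without them, and for $n=1$, the lookup table $H=tI$, $A=tY/\sqrt d$ with $t^2=\sqrt d-\lambda$ satisfies Eq. (4) with $G=I$. Its loss tends to zero with $\lambda$, yet it has $PS=0$.

### C. Gradient flow reaches these stationary points

Write $\theta=(W,A)$. By gradient flow we mean any solution of $\dot\theta\in-\partial E(\theta)$, where $\partial$ is the Clarke subdifferential.

**Theorem 2.** *Let the inputs be whitened.*

*(a) If a gradient flow ever reaches $E<E_0$, then it is bounded, and all its limit points are stationary points with $E<E_0$. Theorem 1 applies to each of them.*

*(b) Normalize the targets so that $\|Y\|^2=dP$. Draw the entries of $W$ from $\mathcal N(0,1)$ and those of $A$ from $\mathcal N(0,1/M)$, independently. Suppose that*

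$$M\ge CP(\log P+\sqrt d),\qquad\lambda\le\frac{cE_0}{Md_X}.$$

*Then, with probability at least $0.99$, every gradient flow from this initialization reaches $E<E_0$.*

The proof is in SI §3. The initial weights are not small and contain no information about the task. In the factorial task with $n=1$, the expected initial kernel has $PS=0$. The proof follows the trajectory only until it has roughly fitted the data. Whatever path it takes afterwards, its limit points obey Eq. (11).

### D. Single-neuron tuning and the size of the error

At the global minima of the factorial task, each neuron responds to a single latent variable [5]. Local minima can be very different.

**Proposition 1.** *Consider the factorial task with whitened inputs and $d=3n+2$. For every $M\ge2^d$ and all sufficiently small $\lambda$, there is a local minimum with $E<E_0$ at which every neuron depends on all $d$ variables, $PS<1$, and*

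$$E\ge(1+\tau/10)\,E_{\min}.$$

The construction is in SI §4. It shows that the order $\tau$ in Eq. (9) is optimal, and that exact abstraction can fail however wide the network is. It also separates two predictions of [5]. The population geometry survives approximately at all low-loss stationary points, while modular tuning does not.

## IV. Input dimensionality, rather than target alignment, controls the bound

### A. Correlated inputs

Let $A^\dagger$ be the pseudoinverse of $A$. Let $\tau(F)$ be the largest diagonal entry of the projector onto the row space of $F$.

**Theorem 3.** *Assume (M). Every two-sided solution of Eq. (4), for any $R$, satisfies*

$$\|H-A^\dagger F\|_Q^2\le\Gamma\,\tau(F)\,\|A^\dagger F\|^2.\tag{12}$$

*Consequently, fix the data and take any sequence of stationary points whose training error tends to zero, with arbitrary widths and weight decays. Then*

$$\limsup\mathrm{NL}\le\Gamma\Lambda\tau.\tag{13}$$

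Eq. (12) bounds the activity that is invisible to the readout. Since $R$ is arbitrary, it holds for any continuously differentiable loss on the outputs. SI §5 proves the theorem and verifies (M) for two families.

1. *Nearly whitened inputs*, with $|x_i\cdot x_k-\delta_{ik}|\le1/(8(P+1))$. Independent uniformly random unit vectors satisfy this with high probability when $d_X\ge CP^2\log P$.
2. *Hierarchical inputs*, which are distinct unit vectors with $x_i\cdot x_k\ge\min(x_i\cdot x_l,\,x_l\cdot x_k)\ge0$ for all $i,k,l$. The hierarchy can be unrelated to the latent variables. Here $\Gamma\le4$.

For the factorial task with hierarchical inputs, the right side of Eq. (13) is at most $4d/d_{\rm eff}$. The effective dimension $d_{\rm eff}=P/\Lambda$ is the inverse of the input variance along the leading principal component. The bound is small when the inputs have many more effective dimensions than there are latent variables.

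### B. Target-aligned inputs

Aligning the inputs with the targets preserves the abstraction of global minima [5]. It does not preserve our conclusion about stationary points.

**Proposition 2.** *Consider the factorial task with $d=4$, $n\ge3$, and the target-aligned kernel $K=I+\mathbf 1\mathbf 1^T+(2/n)Y^TY$. For all sufficiently small $\lambda$, there is a stationary point with eight neurons whose loss tends to zero with $\lambda$, and for which*

$$\lim_{n\to\infty}\lim_{\lambda\to0}PS=\frac{285}{371}<0.77.$$

The construction is in SI §6. Adding task information to whitened inputs can therefore create low-loss stationary points that remain a fixed distance from abstraction.

## V. Extension to training without weight decay

The framework also applies when regularization is implicit. Consider the logistic loss $\sum_{k,i}\log(1+e^{-Y_{ki}F_{ki}})$ with no penalty. Lyu and Li [7] proved the following for homogeneous ReLU networks. Once gradient flow brings this loss below $\log2$, every limit point of $\theta/\|\theta\|$ is a positive multiple of a Karush–Kuhn–Tucker (KKT) point of

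$$\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad Y\odot F\ge1.\tag{14}$$

Their theorem applies here by treating each pair $(k,i)$ as one binary example.

**Theorem 4.** *For the factorial task with whitened inputs and $d\ge2$, every KKT point of Eq. (14), at any width, satisfies*

$$PS\ge1-\frac{Cd^32^d}{\sqrt n}.$$

*The same bound therefore holds at every limiting direction of a gradient flow whose logistic loss falls below $\log2$.*

The proof is in SI §7. Unlike Eq. (11), this bound requires many exemplars per condition.

## VI. Discussion

For whitened inputs and targets of small leverage, a learning algorithm does not need to find a global minimum to produce an abstract representation. It only needs to approach a stationary point below $E_0$. Wang, Johnston and Fusi suggested that high-dimensional input codes help downstream areas acquire abstract representations [5]. Theorem 3 and Proposition 2 give this suggestion a quantitative form. Proposition 1 adds that mixed selectivity and near-perfect abstraction can coexist at a local minimum of a ReLU network.

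One line of related work characterizes optimal representations. It includes [5], theories of nonnegative efficient codes [8, 9], and the copositive formulation of networks with vector outputs [10]. These results concern global optima. The idea that a nonnegative factorization can imitate an unconstrained one appears in [10, 11]. For unconstrained features, the balance identity [Eq. (7) with $N=0$] is a standard step in excluding spurious local minima [12], but nonnegativity can create such minima [13]. Lemma 2 is the new step that limits their effect in our setting.

A second line studies training. Yang, Saxe and Latham [6] obtain exact trajectories of abstraction for two binary variables in linear networks. For ReLU networks on orthogonal inputs, the trajectory from small initialization is understood for a scalar output without biases [14, 15]. For orthogonally separable data, where inputs from different classes are negatively correlated, gradient flow from a suitable small initialization produces neural collapse [16]. For such data and a scalar output, all KKT points of the margin problem are globally optimal [17]. That result is the closest in form to Theorem 1. Our setting has several outputs that share the same neurons, and Proposition 1 shows that exact global optimality fails there.

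Our results have limits. They concern one hidden ReLU layer and its responses to the training stimuli. Whitening requires $d_X\ge P$, and the constants make the bounds uninformative for very small stimulus sets. Theorem 2 gives no rate for the emergence of abstraction. We also do not know whether a similar result holds for unwhitened random inputs with $d_X$ proportional to $P$.

## Supplementary Information

### §1. Proof of Theorem 1

**1.1. Comparison with a linear network.** By Eq. (5), the network is two-sided in all three parts. Define

$$S=AA^T+\lambda I,\qquad L=A^TS^{-1}Y,\qquad D=H-L.$$

Then $Y-F=\lambda S^{-1}Y-AD$. Since $LQ=L$, it follows that

$$N=DQ+\lambda^{-1}A^TAD,\qquad\Delta^2=\langle N,D\rangle=\|D\|_Q^2+\lambda^{-1}\|AD\|^2.\tag{S1}$$

The rows of $L$ lie in the row space of $Y$, so $m^2\le\tau\|L\|^2$. Lemma 3, with $\kappa=1$ and $\bar\kappa=2$, gives

$$\Delta\le2\sqrt\tau\,\|L\|,\qquad\|N\mathbf 1\|\le4\sqrt\tau\,\|L\|.\tag{S2}$$

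Since $\|Z-L\|=\|D_c\|\le\Delta$, Eq. (3) proves (a).

**1.2. A lower bound for every network.** Put

$$V=\Sigma^{-1/2}Y,\qquad E_{\rm lin}=2\lambda\|Y\|_*-d\lambda^2.$$

The rows of $V$ are orthonormal, and its columns have norm at most $\sqrt\tau$.

A 1-Lipschitz function cannot increase variance, so every network has $\|Z\|\le\|H_c\|\le\|W\|$. Also $F_c=AZ$ and $\|Y-F\|\ge\|Y-F_c\|$. Completing two squares gives

$$E\ge E_{\rm lin}+\|Y-\lambda V-F_c\|^2+\lambda\|Z-A^TV\|^2.\tag{S3}$$

In particular, $E_{\min}\ge E_{\rm lin}$.

**1.3. The loss at a stationary point.** Now assume $E<E_0$. We may take $\tau\le1/120$, since (b) is otherwise trivial. Let $T=S^{-1/2}\Sigma S^{-1/2}$. Substitute $H=L+D$ and $\|W\|=\|H\|_Q$ into Eq. (1). The cross terms cancel, leaving

$$E/\lambda=\operatorname{tr}T+\Delta^2+\|A\|^2.\tag{S4}$$

It follows that $\|L\|^2\le\operatorname{tr}T\le E/\lambda$.

Because $S^{1/2}TS^{1/2}=\Sigma$, we have $\|Y\|_*=\|S^{1/2}T^{1/2}\|_*\ge\operatorname{tr}(S^{1/2}T^{1/2})$. Using $\|A\|^2=\operatorname{tr}S-d\lambda$, we obtain

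$$(E-E_{\rm lin})/\lambda\le\Delta^2+\|S^{1/2}-T^{1/2}\|^2\le\Delta^2+\|S-T\|_*.\tag{S5}$$

The last step is the Powers–Størmer inequality $\|S^{1/2}-T^{1/2}\|^2\le\|S-T\|_*$, valid for all positive semidefinite matrices [18].

**1.4. Approximate balance.** Eq. (S1) implies $NV^T=(I+\lambda^{-1}A^TA)DV^T$. Since $N\ge0$,

$$\|DV^T\|\le\|NV^T\|\le\sqrt\tau\,\|N\mathbf 1\|\le4\tau\|L\|.\tag{S6}$$

Expanding Eq. (7) gives

$$A^TA-LL^T=LD^T+DL^T-NL^T+DQD^T-ND^T.$$

Because $L=LV^TV$, Eq. (S6) bounds the nuclear norm of each of the first three terms by $4\tau\|L\|^2$. Eq. (S2) gives the same bound for the fourth. For the fifth, $N\ge0$ and $\bar\kappa=2$ imply $\|NK^{1/2}\|\le\sqrt2\|N\mathbf 1\|$, so

$$\|ND^T\|_*\le\|NK^{1/2}\|\,\|D\|_Q\le12\tau\|L\|^2.$$

With $J=S^{-1/2}A$, we conclude that

$$\|J^T(S-T)J\|_*=\|A^TA-LL^T\|_*\le28\tau\|L\|^2.\tag{S7}$$

**1.5. No latent direction is missing.** We claim that $JJ^T\succeq I/4$. Otherwise $AA^T$ has a unit eigenvector $u$ with eigenvalue $\sigma^2<\lambda/3$. For this vector,

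$$u^T(Y-F)V^T=\frac{\lambda}{\lambda+\sigma^2}\,u^T\Sigma^{1/2}-u^TADV^T.$$

The first term has norm at least $3\sigma_Y/4$. By Eq. (S6) and $\lambda\|L\|^2\le E<\sigma_Y^2/2$, the second has norm at most $4\tau\sigma_Y/\sqrt6<0.02\,\sigma_Y$. Hence $\|Y-F\|>0.73\,\sigma_Y$, which contradicts $E<\sigma_Y^2/2$.

Thus $J$ has a right inverse of operator norm at most $2$, and Eq. (S7) gives $\|S-T\|_*\le112\tau\|L\|^2$. By Eqs. (S2) and (S5),

$$E-E_{\rm lin}\le116\,\tau\lambda\|L\|^2\le120\,\tau E.\tag{S8}$$

This proves (b).

**1.6. The kernel.** We first show that $\lambda<\sigma_Y$. Choose a unit vector $u$ with $\|u^TY\|=\sigma_Y$, and put $f=\|u^TF_c\|\le\|A\|\|W\|$. Then $E\ge(\sigma_Y-f)^2+2\lambda f$. If $\lambda\ge\sigma_Y$, this is at least $\sigma_Y^2$, a contradiction. Therefore $d\lambda\le\|Y\|_*$, and the reference kernel in Eq. (10) equals $V^T(Y-\lambda V)$.

Suppose that $\tau\le1/240$. Eq. (S8) gives $E\le2E_{\rm lin}\le4\lambda\|Y\|_*$, and hence $\|Z\|^2\le4\|Y\|_*$. Put $U=Y-\lambda V-F_c$ and $\Xi=Z-A^TV$. Eqs. (S3) and (S8) give

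$$\lambda^{-1}\|U\|^2+\|\Xi\|^2\le480\,\tau\|Y\|_*.\tag{S9}$$

Finally, $Z^TZ-V^T(Y-\lambda V)=\Xi^TZ-V^TU$. Its nuclear norm is at most

$$\|\Xi\|\|Z\|+\sqrt d\,\|U\|\le\big(480\tau\|Y\|_*\big)^{1/2}\big(\|Z\|^2+d\lambda\big)^{1/2}\le50\sqrt\tau\,\|Y\|_*.\qquad∎$$

### §2. Proof of Corollary 1

In the factorial task, $V=Y/\sqrt P$. We first show that any network satisfies

$$1-PS\le\frac{8\|\Xi\|^2}{\min_k\|A^Te_k\|^2},\qquad\Xi=Z-A^TV.\tag{S10}$$

Each coding vector of variable $k$ has the form $v+\epsilon$, where $v=2A^Te_k/\sqrt P$ and $\epsilon$ is a difference of two condition means of $\Xi$. By Jensen's inequality, the average of $\|\epsilon\|^2$ over these coding vectors is at most $4\|\Xi\|^2/P$.

The unit vectors along $v+\epsilon$ and $v$ differ by at most $2\|\epsilon\|/\|v\|$. Two coding vectors therefore have

$$1-\cos\le\frac{4(\|\epsilon\|^2+\|\epsilon'\|^2)}{\|v\|^2}.$$

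This also holds if one of them is zero. Averaging proves Eq. (S10).

For the corollary we may assume $d/P\le1/240$, by enlarging $C$. Eq. (S9) gives $\|\Xi\|^2\le480d^2/\sqrt P$. Since $d^3\le4\cdot2^d\le4P$, Eq. (10) gives $\|Z\|_{\rm op}^2\le101\sqrt P$. The training error is below $P/2$, so

$$\|A^Te_k\|\,\|Z\|_{\rm op}\ge\|e_k^TF_c\|\ge\sqrt P-\sqrt{P/2}.$$

Thus $\|A^Te_k\|^2\ge c\sqrt P$, and Eq. (S10) completes the proof. ∎

### §3. Proof of Theorem 2

**Part (a).** For a locally Lipschitz semialgebraic function, every subgradient trajectory satisfies $\dot E=-\|\dot\theta\|^2$ almost everywhere [19]. Our loss is such a function, and its sublevel sets are compact. Trajectories are therefore bounded, and $\int_0^\infty\|\dot\theta\|^2dt<\infty$.

Suppose that $\theta(t_k)\to\theta_*$ with $t_k\to\infty$. Then there are times $t_k'\in[t_k,t_k+1]$ at which the differential inclusion holds, $\dot\theta(t_k')\to0$ and $\theta(t_k')\to\theta_*$. The graph of $\partial E$ is closed, so $0\in\partial E(\theta_*)$. Monotonicity of the loss gives $E(\theta_*)<E_0$.

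**Part (b).** We use the standard path-length argument for wide networks (see, for example, [20]).

Initially the rows of $H$ are independent copies of $h\sim\mathcal N(0,K)$. The event $\Omega=\{\|h\|^2\le24P\}$ is symmetric under $h\mapsto-h$, and has probability at least $11/12$. Since $h=\phi(h)-\phi(-h)$, every unit vector $v$ satisfies

$$\mathbb E\big[(v\cdot\phi(h))^2\,1_\Omega\big]\ge\tfrac14\mathbb E\big[(v\cdot h)^2\,1_\Omega\big]\ge\tfrac14\big(1-\sqrt{3/12}\big)v^TKv\ge\tfrac18.$$

The middle step uses the Cauchy–Schwarz inequality and the Gaussian fourth moment.

We apply the matrix Chernoff bound [21]. Take independent positive semidefinite $P\times P$ matrices of norm at most $\ell$, whose expected sum is at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability $Pe^{-\mu/(8\ell)}$. With $\ell=24P$ and $\mu=M/8$, this shows that the $P$th singular value of $\phi(H)$ is at least $s=\sqrt M/4$ with high probability.

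Also $\mathbb E\|F\|^2=dP$. By Markov's inequality, with probability at least $0.99$ the singular value bound holds together with $\|\theta(0)\|^2\le C'Md_X$ and $E(\theta(0))\le C'dP$, for an absolute constant $C'$.

Consider the ball of radius $r=s/(2\sqrt{P+1})$ around $\theta(0)$. Since $\|X\|_{\rm op}=\sqrt{P+1}$, the singular value stays at least $s/2$ in this ball. The assumption on $\lambda$, with $E_0\le P/2$, ensures that $\lambda\|\theta\|^2\le E_0/4$ there and that $\sqrt\lambda\le s/3$. While the trajectory is in the ball and $E\ge E_0$,

$$\|\dot\theta\|\ge\|\nabla_AE\|\ge s\|Y-F\|-2\lambda\|A\|\ge\Big(\tfrac{\sqrt3}2s-\sqrt\lambda\Big)\sqrt E\ge\tfrac s2\sqrt E.$$

Hence $-\frac{d}{dt}\sqrt E\ge s\|\dot\theta\|/4$, and the path length during this period is at most $4\sqrt{E(\theta(0))}/s$. This is less than $r$ when $M\ge CP\sqrt d$. The trajectory therefore cannot leave the ball while $E\ge E_0$. Meanwhile $\dot E\le-s^2E/4$, so it reaches $E<E_0$ in finite time. ∎

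### §4. Proof of Proposition 1

**Construction.** Set

$$\epsilon=\frac n{1+n+nd},\qquad b=d-2-\epsilon,\qquad\omega=n\big(2+(d-1)\epsilon\big)\in(2n,3n).$$

For $s\in\{\pm1\}^d$, let $z_s=[Y^Ts+b\mathbf 1]_+$ and $\nu_s=[-Y^Ts-b\mathbf 1]_+$. The vector $\nu_s$ equals $2+\epsilon$ on condition $-s$, equals $\epsilon$ on its $d$ neighbors, and vanishes elsewhere. Using $d=3n+2$, we find $\mathbf 1^T\nu_s=b$ and $Y\nu_s=-\omega s$. Therefore

$$Qz_s=Y^Ts+\nu_s,\qquad Yz_s=(P-\omega)s.$$

Let $\varrho=(P-\omega)^{-1/2}$, take $\lambda<1/\varrho$, and put $\alpha^2=n\varrho(1-\lambda\varrho)$. Use one neuron for each $s$, with output weights $\alpha s$ and input weights $\alpha\varrho XQz_s$. Its activity is $\alpha\varrho z_s$. Exchanging the roles of $s$ and $y$ in the formula for $Yz_s$ shows that $F=(1-\lambda\varrho)Y$.

**Local minimality.** Define

$$q(a,w)=\|a\|^2+\|w\|^2-2\varrho\,a^TY\phi(X^Tw).$$

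By convexity of the training error in $F$, every network satisfies

$$E\ge dP(2\lambda\varrho-\lambda^2\varrho^2)+\lambda\sum_jq(a_j,w_j).\tag{S11}$$

Our network attains equality, and each of its neurons has $q=0$. It remains to show that $q\ge0$ near each neuron.

Write $a=\alpha's+u$, with $u\perp s$ small and $\alpha'$ close to $\alpha$. Let $\chi$ be the indicator of the support of $\nu_s$. Then $\nu=\alpha'\nu_s-\chi\odot Y^Tu$ is nonnegative. For $h=X^Tw$, condition (M) gives $\|w\|^2\ge h^TQh\ge\phi(h)^TQ\phi(h)$. Using $\nu^T\phi(h)\ge0$ and completing the square,

$$q(a,w)\ge\|a\|^2-\varrho^2(Y^Ta+\nu)^TK(Y^Ta+\nu).$$

Here $Y^Ta+\nu=\alpha'Qz_s+t$, with $t=(\mathbf 1-\chi)\odot Y^Tu$. Direct calculation gives

$$z_s^TQz_s=d(P-\omega),\qquad z_s^Tt=0,\qquad\mathbf 1^Tt=0,\qquad\|t\|^2=(P-4n)\|u\|^2.$$

Therefore

$$q(a,w)\ge\Big(1-\frac{P-4n}{P-\omega}\Big)\|u\|^2\ge0.$$

Replacing a neuron by $k$ copies scaled by $k^{-1/2}$ preserves this argument, which covers all $M\ge2^d$.

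**Properties.** Each neuron depends on all variables. For each $k$, neuron $s$ is silent at both ends of the edge of the cube that leaves $-s$ in direction $k$. Its activity differs across the parallel edge that leaves $s$. These two coding vectors do not have cosine $1$, so $PS<1$.

For comparison, use $2d$ neurons with activities proportional to $1\pm y_k$ and output weights along $\pm e_k$. Balancing the norms of the two layers gives an exact fit with loss at most $2\lambda d\sqrt{P+1}$. By Eq. (S11),

$$\liminf_{\lambda\to0}\frac E{E_{\min}}\ge\frac P{\sqrt{(P-\omega)(P+1)}}\ge1+\frac{\omega-1}{2P}>1+\frac d{10P}.$$

Finally, $E\to0$ as $\lambda\to0$, so $E<E_0$ for small $\lambda$. ∎

### §5. Proof of Theorem 3 and verification of (M)

Let $\Pi=A^\dagger A$, $L=\Pi H=A^\dagger F$ and $D=(I-\Pi)H$. Since $(I-\Pi)A^T=0$, we have $DQ=(I-\Pi)N$. Thus $\|D\|_Q^2=\langle N,D\rangle$. Lemma 3 with $m^2\le\tau(F)\|L\|^2$ proves Eq. (12).

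Now let $F\to Y$. The networks are eventually two-sided by Eq. (5), and $\tau(F)\to\tau$ because $Y$ has full row rank. With $B=A^\dagger$,

$$Z-BY=D_c+B(F-Y)_c,\qquad\|B(F-Y)\|\le\frac{\|F-Y\|}{\sigma_Y}\|BY\|.$$

Eq. (12) then gives $\|Z-BY\|\le(\sqrt{\Gamma\Lambda\tau}+o(1))\|BY\|$, and Eq. (3) proves Eq. (13). ∎

For nearly whitened inputs, write $K=K_0+\mathcal E$, where $K_0$ is the whitened kernel and $|\mathcal E_{ik}|\le\epsilon=1/(8(P+1))$. The absolute row sums of $Q_0=K_0^{-1}$ are at most $2$. The Neumann series therefore bounds each entry of $Q-Q_0$ by $4\epsilon/(1-2P\epsilon)<1/(P+1)$. The off-diagonal entries of $Q$ remain negative.

For hierarchical inputs, the Gram matrix $K_1=(x_i\cdot x_k)$ is strictly ultrametric. The inverse of such a matrix exists, has nonpositive off-diagonal entries, and has strictly positive row sums [22]. With $v=K_1^{-1}\mathbf 1>0$, we have $Q=K_1^{-1}-vv^T/(1+\mathbf 1^Tv)$, which satisfies (M).

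### §6. Proof of Proposition 2

Call $y\in\{\pm1\}^4$ even if the product of its coordinates is $1$, and odd otherwise. For $b\in(12n/(2n+1),\,7]$, define

$$\xi=\frac12-\frac b{8n},\qquad\gamma=4+\frac bn,\qquad f_e=4+b+4\gamma,\qquad f_o=2(b+2\gamma-2\xi).$$

Here $0<\xi<1/2$, $f_e>\xi f_o$, and $f_o-f_e=b-6+b/(2n)>0$. We can therefore define positive numbers $\varrho,\alpha,\lambda$ by

$$\varrho^{-2}=n(f_e-\xi f_o),\qquad\alpha^2\varrho=\frac{1+\xi}{f_o+\xi f_e},\qquad\lambda\varrho=\frac{f_o-f_e}{f_o+\xi f_e}.$$

Let column $i$ of $R$ be $\varrho y_i$ when $y_i$ is even, and $-\xi\varrho y_i$ when it is odd. Use one neuron for each even $s$, with output weights $\alpha s$ and gate $g_i=1[s\cdot y_i\ge0]$. Define its input weights by the second equation in Eq. (4).

The vector $t=g\odot R^Ts/\varrho$ satisfies $\mathbf 1^Tt=b$ and $(2/n)Yt=\gamma s$. The preactivation $\alpha\varrho Kt$ therefore takes the values

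$$\alpha\varrho\,(f_e,\ f_o/2,\ b,\ b-2\gamma,\ b-4\gamma)\quad\text{at}\quad s\cdot y=(4,2,0,-2,-4).$$

The first three are positive and the last two negative, in agreement with $g$.

Summing over stimuli gives $R\phi(H)^T=\varrho^2n(f_e-\xi f_o)A=A$. Summing over neurons gives the output $\alpha^2\varrho f_e\,y$ on even conditions and $\alpha^2\varrho f_o\,y$ on odd ones. Thus $Y-F=\lambda R$, and the network is stationary. As $b$ decreases to $12n/(2n+1)$, $\lambda$ tends continuously to zero while the weights and $R$ stay bounded. Hence all small $\lambda$ occur, and $E\to0$.

In the stated double limit, the five activities are proportional to $(26,13,6,0,0)$. In these units, each of the eight coding vectors of variable $k$ has squared norm $13^2+3\cdot7^2+3\cdot6^2=424$. Their mean has entries $6.5\,s_k$ and squared norm $338$. The average cosine over distinct pairs is

$$\frac{64\cdot338-8\cdot424}{56\cdot424}=\frac{285}{371}.\qquad∎$$

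### §7. Proof of Theorem 4

A KKT point of Eq. (14) satisfies Eq. (4) with a matrix $R$ such that $Y\odot R\ge0$ and $R\odot(F-Y)=0$. All output signs are correct, so the network is two-sided and $A$ has rank $d$. Let $\sigma$ be the smallest singular value of $A$, and put

$$a=\|A\|,\qquad\epsilon=2/\sqrt n,\qquad\eta=4\epsilon d2^d.$$

The trace of Eq. (7) gives $\|H\|_Q=a$. We may assume $\eta\le1$, since the claim is otherwise trivial.

**Rectification is small.** By Lemma 1, $H$ satisfies the KKT conditions for minimizing $\frac12\|H\|_Q^2$ subject to $H\ge0$ and $Y\odot AH\ge1$. This problem is strictly convex and invariant under permutations within a condition. Hence $H$ is constant on each condition.

A neuron with a nonzero row of $N$ is silent on some condition. Its activity $h$ then satisfies $h^TQh\ge\|h_c\|^2\ge n\|h\|_\infty^2/2$. By Lemma 2, $\|N\mathbf 1\|\le\sqrt{2/n}\,a$. Together with Eq. (7), this gives

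$$\|NK^{1/2}\|\le\epsilon a,\qquad\|HQH^T-A^TA\|_{\rm op}\le\epsilon a^2.\tag{S12}$$

**The readout is well conditioned.** We have $A^TRK^{1/2}=HQ^{1/2}-NK^{1/2}$, and so

$$a^2=\langle R,F\rangle=\langle R,Y\rangle=\langle A^TR,A^\dagger Y\rangle\le(1+\epsilon)\,a\,\sqrt{dP}/\sigma.$$

Thus $a^2\le4dP/\sigma^2$.

Take unit singular vectors with $A^Tu=\sigma v$. The quantity $u\cdot F_i$ is at least $1$ on one condition and at most $-1$ on the opposite condition. By Eq. (S12),

$$\frac{2n}{\sigma^2}\le v^THQH^Tv\le\sigma^2+\epsilon a^2\le\sigma^2+\frac{\eta n}{\sigma^2}.$$

It follows that $\sigma^4\ge n$ and $\epsilon a^2/\sigma^2\le\eta$.

**The representation is nearly linear.** Since $RK^{1/2}=(A^\dagger)^T(HQ^{1/2}-NK^{1/2})$, Eq. (S12) gives

$$\|RK^{1/2}\|_{\rm op}\le\sqrt{1+\eta}+\eta\le1+2\eta.$$

Therefore $a^2=\langle R,Y\rangle\le(1+2\eta)d\sqrt P$. The margin constraints give $\langle V,F\rangle\ge d\sqrt P$, so

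$$\|Z-A^TV\|^2\le\|H-A^TV\|_Q^2=2a^2-2\langle V,F\rangle\le4\eta d\sqrt P.$$

They also give $\|A^Te_k\|\,a\ge\|e_k^TF_c\|\ge\sqrt P$, and hence $\|A^Te_k\|^2\ge\sqrt P/(3d)$. By Eq. (S10),

$$1-PS\le96\,\eta d^2=\frac{768\,d^32^d}{\sqrt n}.\qquad∎$$
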